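\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\bp}{\mathbf p}
\newcommand{\bt}{\mathbf t}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\title{On Singular Control Problems in Convex Cones:\\ Curvature and the Failure of Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

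\begin{abstract}
This paper asks whether the comparison principle of Song and Zhu for regime-switching singular control extends from the orthant to other proper convex cones. We assume Lipschitz coefficients, a bounded continuous yield, their growth condition, and invariance of the cone without control. On every cone whose boundary has a nonzero second fundamental form at some point, we construct a noise-free problem whose value function is discontinuous inside the cone. The yield is constant and the drift is $C^{1,\vartheta}$ for all $\vartheta<1$. Comparison then fails, and no constrained viscosity solution is continuous. We also show that the example is sharp. Comparison holds on polyhedral cones, on Baire-generic cones, on the Lorentz cone when the coefficients are $C^{1,1}$, and on every cone when the noise is nondegenerate in the interior. In particular, a semialgebraic cone admits comparison for all such data if and only if it is polyhedral. On every cone, any two solutions of polynomial growth agree almost everywhere.
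\end{abstract}

\section{Introduction}\label{sect-intro}

We study singular control of a regime-switching diffusion that must remain in an open convex cone $S\subset\rr^n$, when the controller can only remove elements of the closed cone $K=\bar S$. The state is
\begin{equation}\label{eq-state}
X(t)=x+\int_0^t b(X(s),\al(s))\,ds+\int_0^t\sigma(X(s),\al(s))\,dW(s)-Z(t).
\end{equation}
Here $W$ is a Brownian motion, $\al$ is a finite Markov chain, and the increments of $Z$ lie in $K$. The controller maximizes
\begin{equation}\label{eq-reward}
J(x,\al,Z)=\mathbb E\int_{[0,\infty)}e^{-rs}f(X(s-),\al(s-))\cdot dZ(s).
\end{equation}
When $K$ is the orthant, this is the problem of harvesting $n$ interacting species.

\citet{SZ} introduce this problem for a convex cone and then take $S$ to be the orthant, ``without loss of generality''. For the orthant they give a strong comparison result under Lipschitz and growth conditions, and use it to characterize the value function as the unique constrained viscosity solution. Neighboring results suggest that the shape of the state space should indeed be irrelevant. \citet{AB} prove uniqueness for controlled Brownian motion in general cones, and \citet{ABW} treat Lipschitz diffusions in arbitrary convex bodies. In those papers, however, the control can push the state inward, in the spirit of the condition of \citet{Soner}. In \eqref{eq-state} it never can. It is classical that value functions may be discontinuous without an inward pointing condition; see \citet{FP} for deterministic problems under an outward pointing condition. To our knowledge, it has not been determined for which cones this happens in \eqref{eq-state}--\eqref{eq-reward}, where the state space is convex and is invariant without control.

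We show that the choice of the orthant is a real restriction. Suppose that $\partial K$ has a nonzero second fundamental form at a single point. Theorem \ref{thm-example} then gives a problem with $\sigma=0$, constant yield, and a drift of class $C^{1,\vartheta}$ for every $\vartheta<1$, whose value function is discontinuous at a point of $S$. For this problem comparison and pointwise uniqueness fail, and there is no continuous solution. The theorem covers the Lorentz cones in dimension $n\ge3$ and the cones of positive semidefinite matrices of order at least two. On $\ell^\mu$-cones with $\mu$ large, the drift can have any prescribed finite number of derivatives.

The other results show how little the example can be improved. They hold under the assumptions (A1)--(A3) below, for solutions of polynomial growth.
\begin{itemize}
\item Comparison holds on every polyhedral cone, simplicial or not. Hence the polyhedral cones are exactly the semialgebraic cones to which the comparison result of \citet{SZ} extends (Theorem \ref{thm-main}).
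\item On the Lorentz cone, comparison holds if $b$ and $\sigma$ are $C^{1,1}$ (Proposition \ref{prop-lorentz}). So $C^{1,1}$ is the exact threshold there in the H\"older scale.
\item Comparison holds on a Baire-generic cone (Proposition \ref{prop-generic}). So the curvature hypothesis cannot be replaced by the absence of flat faces.
\item On every cone, solutions agree almost everywhere, and comparison holds if $\sigma\sigma'$ is positive definite in $S$ (Theorem \ref{thm-weak} and Corollary \ref{cor-ae}). So any counterexample must have degenerate noise.
\end{itemize}
None of these statements assumes that the functions compared are continuous.

Several tools are borrowed. The exponential weight comes from \citet{SZ}, and the shifted penalization in Theorem \ref{thm-weak} from \citet{Soner}. The polyhedral case rests on the error bound of \citet{Hoffman}. The square-root penalization for the Lorentz cone is modeled on the Bures--Wasserstein distance (see \citealp{BJL}). The category argument follows the pattern of \citet{Orlicz}.

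Section \ref{sect-formulation} states the assumptions, and Section \ref{sect-prelim} contains the results valid on every cone. The example is constructed in Section \ref{sect-example}. Section \ref{sect-unique} proves the comparison results that depend on the cone, and Section \ref{sect-remarks} lists open questions.

We use the following notation. The cone $K$ is always \emph{proper}: it is closed and convex, contains no line, and has nonempty interior $S$. Its dual cone is $K^*$. We write $x\le y$ if $y-x\in K$ and $x\ll y$ if $y-x\in S$; monotonicity refers to this order. The open ball of radius $c$ about $x$ is $B_c(x)$, and $e_0$ is a fixed vector with $\bar B_1(e_0)\subset S$. A prime on a matrix denotes the transpose. For a function $U$ on $S$, the upper and lower semicontinuous envelopes $U^*$ and $U_*$ are defined on $K$ by limits from $S$. The constant $C$ may change from line to line.

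\section{Formulation}\label{sect-formulation}

Let $r>0$, let $W$ be $d$-dimensional, and let $\al$ be an independent Markov chain on $\M=\{1,\dots,m\}$ with generator $Q=(q_{ij})$. A control $Z$ is admissible for $(x,\al)\in S\times\M$ if it is adapted and c\`adl\`ag with $Z(0-)=0$, has increments in $K$, keeps $X(t)$ in $S$ for all $t\ge0$, and satisfies $\mathbb E\int e^{-rs}d|Z|(s)<\infty$. The value function $V(x,\al)$ is the supremum of \eqref{eq-reward} over admissible controls. Put
\[
L_\al\phi=b(\cdot,\al)\cdot D\phi+\tfrac12\tr\big(\sigma\sigma'(\cdot,\al)D^2\phi\big),\qquad
Qu(x,\al)=\sum_j q_{\al j}u(x,j),
\]
and $g(p)=\min\{p\cdot k:k\in K,\ |k|=1\}$. Thus $g(p)\ge0$ means $p\in K^*$, and $g(p)>0$ means $p\in\inte K^*$. The quasi-variational inequalities of the problem are
\begin{equation}\label{qvi}
\min\big\{ru-L_\al u-Qu,\ g(Du-f)\big\}=0 .
\end{equation}
For the orthant, they are equivalent to those of \citet{SZ}. We assume the following throughout.
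\begin{itemize}
\item[(A1)] For each $\al$, the functions $b$ and $\sigma$ are Lipschitz on $\rr^n$, and $f$ is bounded and continuous on $\rr^n$.
\item[(A2)] There are $h\in\inte K^*$ and $\kappa_0>0$ with $h\cdot b\le\kappa_0$ and $|\sigma'h|\le\kappa_0$ on $K\times\M$.
\item[(A3)] If a $C^2$ function $\phi$ has a local minimum relative to $K$ at $x\in K$, then $L_\al\phi(x)\ge0$ for every $\al$.
\end{itemize}
Condition (A2) is the growth condition of \citet{SZ}, who take $h=(1,\dots,1)'$. Condition (A3) holds whenever the uncontrolled process started in $S$ stays in $S$, which is their sufficient condition (3.1) for admissible controls to exist. Indeed, conditioning on the absence of switches shows that the diffusion of each regime leaves $S$ invariant. By continuity in the initial point it leaves $K$ invariant, and Dynkin's formula gives (A3).

\begin{defn}\label{def-visc}
An upper semicontinuous function $u:K\times\M\to\rr$ of polynomial growth is a \emph{subsolution} of \eqref{qvi} if
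\[
\min\big\{ru(x,\al)-L_\al\phi(x)-Qu(x,\al),\ g(D\phi(x)-f(x,\al))\big\}\le0
\]
whenever $\phi\in C^2$ and $u(\cdot,\al)-\phi$ has a local maximum relative to $K$ at $x\in K$. A lower semicontinuous function $v:S\times\M\to\rr$ of polynomial growth is a \emph{supersolution} if the opposite inequality holds at local minima $x\in S$. A function $U:S\times\M\to\rr$ is a \emph{constrained viscosity solution} if $U^*$ is a subsolution and $U_*$ is a supersolution.

We say that \emph{comparison holds} if $u\le v$ in $S\times\M$ for every subsolution $u$ and supersolution $v$. The cone $K$ has the \emph{comparison property} if comparison holds for all data satisfying (A1)--(A3).
\end{defn}

When comparison holds, there is at most one constrained viscosity solution, and it is continuous in $S$.

\section{Some Preliminary Results}\label{sect-prelim}

Let $u$ be a subsolution and $v$ a supersolution. Fix $\lambda>0$ with $\lambda\kappa_0+\lambda^2\kappa_0^2/2\le r$. For $\eta\ge0$ put
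\begin{equation}\label{eq-w}
w(x,\al)=v(x,\al)+\frac\eta\lambda e^{\lambda h\cdot x},
\end{equation}
and extend $w$ to $K$ by its lower semicontinuous envelope. By (A2), $w$ satisfies the supersolution inequalities in $S$ with $f+\eta h$ in place of $f$. In particular, at every $y\in S$ and for every $\ell\in\M$,
\begin{equation}\label{eq-exc}
\begin{gathered}
rw(y,\ell)-L_\ell\phi(y)-Qw(y,\ell)\ge0\\
\text{whenever $w(\cdot,\ell)-\phi$ has a local minimum relative to $K$ at $y$.}
\end{gathered}
\end{equation}
If $\eta>0$, then $u(x,\al)-w(y,\al)\to-\infty$ as $|x|\to\infty$ with $|x-y|$ bounded.

\begin{lem}\label{lem-mono}
If $f(\cdot,\al)+\eta h-p\in K^*$ on an open convex subset of $S$, then $w(x,\al)-p\cdot x$ is nondecreasing on that set. Moreover, there is $C_0$ such that, for $x\in K$ and $y\gg x$,
\begin{equation}\label{eq-env}
w^*(x,\al)\le w(y,\al)+C_0\,h\cdot(y-x),\qquad w^*(x,\al)=\lim_{t\downarrow0}w(x+te_0,\al).
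\end{equation}
\end{lem}

\begin{proof}
Every smooth function touching $w(x,\al)-p\cdot x$ from below in the given set has its gradient in $K^*$ at the point of contact. Hence, near any compact segment in the set, the inf-convolutions with small parameter are Lipschitz with gradient in $K^*$ almost everywhere. They are therefore nondecreasing there, and so is their pointwise limit.

Since $f$ is bounded, this applies on all of $S$ with $p=-C_0h$ for large $C_0$. If $y\gg x$, then all points of $S$ near $x$ lie below $y$. This gives the inequality in \eqref{eq-env}, and the equality follows from it.
\end{proof}

For a $C^2$ function $\varphi(x,y)$ and a fixed regime $\ell$, define
\[
\G\varphi=b(x,\ell)\cdot D_x\varphi+b(y,\ell)\cdot D_y\varphi+\tfrac12\tr(\Sigma\Sigma'D^2\varphi),\qquad
\Sigma=\begin{pmatrix}\sigma(x,\ell)\\ \sigma(y,\ell)\end{pmatrix}.
\]

\begin{lem}\label{lem-double}
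Suppose that $u(x,\ell)-w(y,\ell)-\varphi(x,y)$ has a local maximum relative to $K\times K$ at $(x,y)$. Assume that \eqref{eq-exc} holds at all points of $K$ near $y$, and that $D_x\varphi(x,y)-f(x,\ell)\in\inte K^*$. Then, with $\Delta_j=u(x,j)-w(y,j)$,
\begin{equation}\label{eq-double}
r\Delta_\ell-\sum_{j\ne\ell}q_{\ell j}(\Delta_j-\Delta_\ell)\le\G\varphi(x,y).
\end{equation}
\end{lem}

\begin{proof}
By the theorem on sums \citep[Theorem 3.2]{CIL}, for each $c>0$ there are symmetric matrices $Y_1,Y_2$ with
\[
(D_x\varphi,Y_1)\in\bar J^{2,+}_Ku(x,\ell),\qquad (-D_y\varphi,Y_2)\in\bar J^{2,-}_Kw(y,\ell),
\]
and $\operatorname{diag}(Y_1,-Y_2)\le D^2\varphi+c(D^2\varphi)^2$ as quadratic forms. The viscosity inequalities extend to these closed jets, because $q_{\ell j}\ge0$ for $j\ne\ell$ and $u,-w$ are upper semicontinuous. The hypothesis on $D_x\varphi$ excludes the gradient alternative for $u$. Subtract the two second-order inequalities and let $c\to0$.
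\end{proof}

The next result is the part of the comparison principle that survives on every cone.

\begin{thm}\label{thm-weak}
We have $u\le v^*$ on $K\times\M$. If $\sigma\sigma'$ is positive definite at every point of $S\times\M$, then comparison holds.
\end{thm}

\begin{proof}
If the first assertion fails, then $M:=\sup(u-w^*)\in(0,\infty)$ for some $\eta>0$. For $\delta,t\in(0,1)$ let
\[
\varphi(x,y)=\delta\Big|\frac{y-x}t-e_0\Big|^2 .
\]
Maximize $u(x,\al)-w(y,\al)-\varphi(x,y)$ over $\al\in\M$ and the closed set $\{x\in K,\ \varphi\le\delta\}$, on which $y\gg x$. Maximizers $(x_t,y_t,\ell)$ exist and remain bounded as $t\to0$. Along a sequence, $\ell$ is constant.

Testing with $y=x+te_0$ and using \eqref{eq-env}, we see that the maximum is at least $M-o(1)$. Again by \eqref{eq-env}, $\Delta_j\le M+O(t)$ for every $j$. Hence $\varphi(x_t,y_t)\to0$ and $\Delta_\ell\to M$. In particular, the constraint $\varphi\le\delta$ is inactive for small $t$.

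Since $y_t\in S$, we have $D_x\varphi=-D_y\varphi\in f(y_t,\ell)+\eta h+K^*$. As $f$ is continuous, Lemma \ref{lem-double} applies for small $t$. By (A1) and $|x_t-y_t|\le Ct$, we have $\G\varphi\le C\delta$ with $C$ independent of $\delta$. Letting $t\to0$ gives $rM\le C\delta$, which is false for small $\delta$.

For the second assertion, fix $(x,\al)\in S\times\M$ and put
\[
\bar v(z)=\liminf_{t\downarrow0,\ \tilde z\to z}v(x+t\tilde z,\al).
\]
This bounded function satisfies $-\tr(\sigma\sigma'(x,\al)D^2\bar v)\ge0$ on $\rr^n$ in the viscosity sense, and it attains its minimum $v(x,\al)$ at $0$. By the strong maximum principle it is constant. But $\bar v(e_0)\ge v^*(x,\al)$ by \eqref{eq-env}. Thus $v^*=v$ in $S\times\M$.
\end{proof}

\begin{cor}\label{cor-ae}
Any two constrained viscosity solutions agree almost everywhere. If one solution $U$ is discontinuous at a point of $S$, then $U^*$ and $U_*$, restricted to $S$, are distinct solutions, and no solution is continuous in $S$.
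\end{cor}

\begin{proof}
For solutions $U_1,U_2$, Theorem \ref{thm-weak} gives $U_1^*\le((U_2)_*)^*\le U_2^*$. Hence all solutions $U$ have the same upper envelope, and $U^*=(U_*)^*$. The inequality in \eqref{eq-env}, applied to $x-te_0\ll x$, then gives $(U^*)_*=U_*$ in $S$. These identities prove the second assertion.

By Lemma \ref{lem-mono}, on each line parallel to $e_0$ the function $U_*$ is monotone up to a linear term, and $U^*$ is its right limit. So $U^*=U_*$ almost everywhere by Fubini's theorem.
\end{proof}

\section{Viscosity Solution: Discontinuity}\label{sect-example}

We begin with the geometric hypothesis, which concerns only one boundary point.

\begin{defn}\label{def-order}
Let $\mu>1$. A point $\bp\in\partial K\setminus\{0\}$ has \emph{order $\mu$} if there are a supporting hyperplane $T$ of $K$ at $\bp$ and a vector $\bt\in T$ such that
\[
\dist(\bp+\xi,K)=O(|\xi|^\mu)\ \text{ as $\xi\to0$ in $T$},\qquad
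\liminf_{c\downarrow0}c^{-\mu}\dist(\bp+c\bt,K)>0 .
\]
\end{defn}

\begin{exm}\label{exm-order}
If $\partial K$ has a second-order Taylor expansion at $\bp$ with nonzero second fundamental form, then $\bp$ has order $2$. For $n\ge3$, consider the \emph{$\ell^\mu$-cone}
\[
K=\big\{x\in\rr^n:(|x_2|^\mu+\dots+|x_n|^\mu)^{1/\mu}\le x_1\big\},
\]
which is the Lorentz cone when $\mu=2$. The point $\bp=(1,1,0,\dots,0)'$ has order $\mu$. Indeed, for small $\xi$ in $T=\{\xi_1=\xi_2\}$, the distance from $\bp+\xi$ to $K$ is comparable to $\sum_{i\ge3}|\xi_i|^\mu$.
\end{exm}

\begin{thm}\label{thm-example}
Suppose that $K$ has a point of order $\mu>1$. Let $r>0$, $Q$ and $h\in\inte K^*$ be arbitrary. There are $\be\in K$ and a bounded Lipschitz function $\beta\ge0$, of class $C^{k,\vartheta}(\rr^n)$ whenever $k+\vartheta<\mu$, such that the data
\begin{equation}\label{eq-data}
b(x,\al)=-x+\beta(x)\be,\qquad\sigma=0,\qquad f=h
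\end{equation}
have the following properties.
\begin{itemize}
\item[{\em (a)}] The uncontrolled state stays in $S$, and {\em (A1)--(A3)} hold.
\item[{\em (b)}] The value function is a constrained viscosity solution of \eqref{qvi}.
\item[{\em (c)}] The value function is discontinuous at a point of $S$.
\end{itemize}
Consequently comparison fails, \eqref{qvi} has more than one constrained viscosity solution, and none of them is continuous in $S$.
\end{thm}

Parts (a) and (b) are Proposition \ref{prop-visc}, and part (c) is Proposition \ref{prop-jump}. The last sentence then follows from Corollary \ref{cor-ae}. For the data \eqref{eq-data}, almost every path of an admissible control is itself admissible. So $V$ is the value of a deterministic problem, and we omit $\al$.

\begin{prop}\label{prop-visc}
Assertions {\em (a)} and {\em (b)} hold for every $\be\in K$ and every bounded Lipschitz $\beta\ge0$.
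\end{prop}

\begin{proof}
The uncontrolled path satisfies $\zeta^x(t)\ge e^{-t}x$, and $h\cdot b\le(h\cdot\be)\sup\beta$ on $K$. This gives (a). Every admissible control satisfies
\begin{equation}\label{eq-budget}
h\cdot Z(t)\le h\cdot x+(h\cdot\be)\int_0^t\beta(X(s))\,ds ,
\end{equation}
so $0\le V(x)\le h\cdot x+C$.

For $k\in K$ and small $t>0$ we have $V(x)\ge t\,h\cdot k+V(x-tk)$ and $V(x)\ge e^{-rt}V(\zeta^x(t))$. Both inequalities pass to $V_*$. Inserting a test function and letting $t\to0$ shows that $V_*$ is a supersolution.

Suppose that $V^*-\phi$ has a local maximum equal to $0$ at $x_0\in K$, and that the subsolution inequality fails there. Then there are $\e>0$ and a ball $B$ about $x_0$ such that
\[
V\le\phi,\qquad r\phi-b\cdot D\phi\ge\e,\qquad D\phi-(1+\e)h\in K^*\qquad\text{in }B\cap S.
\]
Let $Z$ be admissible for $x\in S$, let $\kappa>0$, and put $\tau=\inf\{t\ge0:t+h\cdot Z(t)\ge\kappa\}$. Define $\tilde Z$ on $[0,\tau]$ from $Z$ by keeping only the fraction of the jump at $\tau$ that makes $\tau+h\cdot\tilde Z(\tau)=\kappa$. If $\kappa$ and $|x-x_0|$ are small, independently of $Z$, then the corresponding path $\tilde X$ stays in $B\cap S$. The remainder of $Z$ is admissible for $\tilde X(\tau)$. Hence the chain rule gives
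\[
J(x,Z)\le\int_{[0,\tau]}e^{-rt}h\cdot d\tilde Z(t)+e^{-r\tau}\phi(\tilde X(\tau))\le\phi(x)-\e\kappa e^{-r\kappa}.
\]
Taking the supremum over $Z$ and letting $x\to x_0$ yields $V^*(x_0)<\phi(x_0)$, a contradiction.
\end{proof}

We next choose coordinates. Rescale $\bp$ so that $h\cdot\bp=1$. Let $\nu$ be the linear functional with kernel $T$ that is nonnegative on $K$ and has maximum $1$ on $\{x\in K:h\cdot x=1\}$. Let $\be$ be a maximizer, and put $a(x)=h\cdot x-\nu(x)$. Then $a\ge0$ on $K$, and $\nu>0$ on $S$. Every vector has a unique expression
\[
x=[a,\xi,\nu]:=a\bp+\xi+\nu\be,\qquad\xi\in E:=\ker a\cap\ker\nu .
\]
Since $K$ is a cone, adding a multiple of $\bp$ to $\bt$ does not affect Definition \ref{def-order}. So we may assume that $\bt\in E$ and $|\bt|=1$.

\begin{lem}\label{lem-geom}
There are $A\ge1$ and $\e_0\in(0,1)$ such that the following hold for all $a>0$.
\begin{itemize}
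\item[{\em (i)}] If $|\xi|\le\e_0a$ and $\nu>A|\xi|^\mu a^{1-\mu}$, then $[a,\xi,\nu]\in S$.
\item[{\em (ii)}] If $[a,c\bt+\xi,\nu]\in K$ with $0<c\le\e_0a$ and $|\xi|\le\e_0c$, then $\nu\ge A^{-1}c^\mu a^{1-\mu}$.
\end{itemize}
\end{lem}

\begin{proof}
By homogeneity we may take $a=1$. Let $\Gamma(\xi)=\dist(\bp+\xi,K)$, a convex function on $E$.

Suppose that $l\in K^*$ vanishes at $\bp+\be$. Then it vanishes at $\bp$ and at $\be$. Also $-l\cdot\xi\le|l|\Gamma(\xi)=o(|\xi|)$ on $E$, so $l=0$. Therefore $B_{c_0}(\bp+\be)\subset S$ for some $c_0>0$. For $0<\nu\le\frac12$, the point
\[
[1,\xi,\nu]=\tfrac12(\bp+2\xi)+\nu(\bp+\be)+(\tfrac12-\nu)\bp
\]
thus lies in $S$ as soon as $\nu c_0>\frac12\Gamma(2\xi)$. Larger $\nu$ are reached by adding multiples of $\be$. This proves (i).

In (ii), convexity gives $\nu|\be|\ge\Gamma(c\bt+\xi)\ge2\Gamma(c\bt/2)-\Gamma(-\xi)$. By Definition \ref{def-order}, the right side is at least a fixed positive multiple of $c^\mu$ when $\e_0$ is small.
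\end{proof}

The idea of the construction is as follows. By Lemma \ref{lem-geom}, an inward drift of size $\beta$ near $\bp$ lets the controller move sideways at a speed of order $\beta^{1/\mu}$, and this root need not be Lipschitz. We place $\beta$ on two thin tubes that meet at $\bp$, and make the second tube very profitable. We then show that, from suitable initial states, a controller who can enter the second tube at all can collect a fixed large reward from it.

Let
\[
\psi(s)=\operatorname{sgn}(s)e^{-1/|s|},\qquad\rho(s)=|s|^{2\mu}\psi'(s)=|s|^{2\mu-2}|\psi(s)| .
\]
Here $\psi'(s)=|\psi(s)|/s^2$ is even, and increasing on $[0,\frac12]$. Put $A_1=(2+2^\mu)A$, and fix $\delta\in(0,\frac14)$ so small that
\begin{equation}\label{eq-delta}
4\psi'(2\delta)\le\e_0,\quad(2\delta)^{2\mu-2}\le\e_0,\quad(1-\delta)^{\mu-1}>\tfrac12,\quad2AA_1(3\delta)^{\mu-1}<1 .
\end{equation}
Then $|\psi(s)|\le\e_0|s|$ for $|s|\le2\delta$. By Lemma \ref{lem-geom}(i), the smooth curve
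\[
\gamma(s)=\big[1+s,\ \psi(s)\bt,\ 2A|\psi(s)|^\mu\big],\qquad|s|\le\delta,
\]
lies in $K$. The two tubes are
\[
H_\pm=\big\{[1+s,\xi,\nu]\in K:\ 0<\pm s<2\delta,\ |\xi-\psi(s)\bt|<\rho(s)\big\}.
\]
Let $\chi:\rr\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Let $\Lambda_+=(4^\mu+6\mu+3)A$, and let $\Lambda_->\Lambda_+$ be a constant to be chosen. Define $\beta([1,\xi,\nu])=0$ and
\begin{equation}\label{eq-beta}
\beta([1+s,\xi,\nu])=\Lambda_\pm\,\psi'(s)^\mu\,\chi\Big(\frac s{2\delta}\Big)\,\chi\Big(\frac{|\xi-\psi(s)\bt|}{\rho(s)}\Big)\qquad\text{for }\pm s>0 .
\end{equation}
On $K$, the function $\beta$ vanishes outside $H_+\cup H_-$.

To check its regularity, note that $|D^j\beta|\le C_j|s|^{-C_j}e^{-(\mu-j)/|s|}$ for $s\ne0$ and every $j\ge0$. Using a partition of unity in the variable $1/|s|$, write $\beta=\sum_{i\ge1}\beta_i$, where $\beta_i$ is smooth and supported in $\{i-1<1/|s|<i+1\}$. Then $\|\beta_i\|_{C^j}\le C_ji^{C_j}e^{-(\mu-j)i}$. Interpolation gives $\|\beta_i\|_{C^{k,\vartheta}}\le Ci^Ce^{-(\mu-k-\vartheta)i}$, which is summable when $k+\vartheta<\mu$. In particular, $\beta$ is bounded and Lipschitz.

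Call $y\in S$ \emph{favorable} if $y\gg\gamma(s_0)$ for some $s_0\in[-\delta/2,\delta]$.

\begin{lem}\label{lem-reward}
If $y$ is favorable, then $V(y)\ge c_1(\Lambda_--\Lambda_+)$, where $c_1=\frac13e^{-r}\int_{\delta/2}^\delta\psi'(s)^\mu ds$.
\end{lem}

\begin{proof}
For $0\le\pm s\le\delta$ put
\[
k(s):=b(\gamma(s))+3\gamma'(s)=\big[2-s,\ (3\psi'-\psi)\bt,\ \Lambda_\pm(\psi')^\mu+6A(|\psi|^\mu)'-2A|\psi|^\mu\big].
\]
The first coordinate is at least $1$. Since $|\psi|\le\psi'$, the second has norm at most $4\psi'\le\e_0$, and the third is at least $\big((4^\mu+1)A+\Lambda_\pm-\Lambda_+\big)(\psi')^\mu$. Hence $k(s)\in K$ by Lemma \ref{lem-geom}(i), and $h\cdot k(s)\ge(\Lambda_--\Lambda_+)\psi'(s)^\mu$ for $s<0$.

Let $c=|e_0|\operatorname{Lip}(b)$, and take $\e>0$ with $y\ge\gamma(s_0)+\e e_0$. Jump from $y$ to $\gamma(s_0)+\e e_0$, and follow the path
\[
X(t)=\gamma(s_0-3t)+\e e^{-ct}e_0\in S,\qquad0\le t\le(s_0+\delta)/3 .
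\]
Use no control afterwards. With $s=s_0-3t$, the required control rate is
\[
b(X)-\dot X=k(s)+\big\{b(X)-b(\gamma(s))+c\e e^{-ct}e_0\big\}.
\]
The term in braces lies in $K$ by the choice of $c$ and $e_0$. So the control is admissible, and the part of the path with $-\delta\le s\le-\delta/2$ earns at least $c_1(\Lambda_--\Lambda_+)$.
\end{proof}

\begin{lem}\label{lem-gate}
Let $y=[1+s,\xi,\nu]\in S\cap\overline{H_+}$ with $0\le s\le\delta$.
\begin{itemize}
\item[{\em (a)}] If $\nu>A_1\psi(s)^\mu$, then $y$ is favorable.
\item[{\em (b)}] If $y\ge z$ for some $z\in\overline{H_-}$, then $\nu>2A_1\psi(s)^\mu$.
\end{itemize}
\end{lem}

\begin{proof}
If $s=0$, then $\xi=0$ and $\nu>0$. Thus (b) is immediate, and Lemma \ref{lem-geom}(i) gives $y\gg\gamma(s_0)$ for all $s_0<0$ close to $0$. Now let $s>0$.

(a) Take $s_0=s-s^{2\mu}\in(0,s)$, and write $y-\gamma(s_0)=[s^{2\mu},\xi_0,\nu_0]$. Then
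\[
|\xi_0|\le\rho(s)+\psi(s)-\psi(s_0)\le2s^{2\mu}\psi'(s)\le\e_0s^{2\mu},
\]
and
\[
\nu_0>2^\mu A\psi(s)^\mu=A\big(2s^{2\mu}\psi'(s)\big)^\mu\big(s^{2\mu}\big)^{1-\mu}.
\]
So $y\gg\gamma(s_0)$ by Lemma \ref{lem-geom}(i).

(b) Let $a(z)=1-s_1$, so that $0\le s_1\le2\delta$. Then $y-z=[s+s_1,\ c\bt+\xi_1,\ \nu-\nu(z)]$, where
\[
c=\psi(s)+\psi(s_1)\le\e_0(s+s_1),\qquad|\xi_1|\le\rho(s)+\rho(s_1)\le\e_0c .
\]
Since $\nu(z)\ge0$, Lemma \ref{lem-geom}(ii) and \eqref{eq-delta} give $\nu\ge A^{-1}\psi(s)^\mu(3\delta)^{1-\mu}>2A_1\psi(s)^\mu$.
\end{proof}

\begin{prop}\label{prop-jump}
Let $\bar x=[1+\delta,\ \psi(\delta)\bt,\ 2A_1\psi(\delta)^\mu]$. If $\Lambda_-$ is large enough, then $V$ is discontinuous at a point of the segment $\{c\bar x:\frac14\le c\le1\}\subset S$.
\end{prop}

\begin{proof}
We have $\bar x\in S\cap H_+$. By Lemma \ref{lem-gate}, $\bar x$ is favorable and lies above no point of $\overline{H_-}$. Put
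\[
V_1=h\cdot\bar x+\Lambda_+,\qquad V_2=e^{-r}c_1(\Lambda_--\Lambda_+),
\]
and choose $\Lambda_-$ so that $V_2>V_1$. We show that $V$ omits the interval $(V_1,V_2)$ on the segment, and takes values on both sides of it.

Let $x$ be a point of the segment. Since $a(\be)=0$ and $a\ge0$ on $K$, every admissible path from $x$ satisfies
\begin{equation}\label{eq-clock}
a(X(t))\le e^{-t}a(x)\le e^{-t}(1+\delta).
\end{equation}

{\em Step 1.} Suppose that no admissible path from $x$ visits $H_-$. By \eqref{eq-clock}, a path can be in $H_+$ only before time $1$, and $\beta\le\Lambda_+$ on $H_+$. Hence \eqref{eq-budget} gives $V(x)\le V_1$.

{\em Step 2.} Suppose that an admissible path $X$ from $x$ visits $H_-$. Let $t_1=\inf\{t\ge0:X(t)\in H_-\}$ and $z=X(t_1)$. By right continuity, $z\in S\cap\overline{H_-}$. The path is nonincreasing on every time interval on which $\beta(X)=0$. If it avoided $H_+$ before $t_1$, we would therefore have $z\le x\le\bar x$, which is impossible.

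So $t_0=\sup\{t<t_1:X(t)\in H_+\}$ is well defined. Let $y=X(t_0)$ if the supremum is attained, and $y=X(t_0-)$ otherwise. Then $y\in\overline{H_+}$. Since $\beta(X)=0$ on $(t_0,t_1)$, we have $y\ge z$, and hence $y\in S$. By \eqref{eq-clock}, $1\le a(y)\le e^{-t_0}(1+\delta)$, so $t_0\le1$. Parts (b) and (a) of Lemma \ref{lem-gate} now show that $y$ is favorable. Following $X$ as far as $y$ and then applying Lemma \ref{lem-reward}, we obtain $V(x)\ge V_2$.

{\em Step 3.} Since $a(\bar x/4)<\frac12<1-2\delta$, Step 1 applies to $\bar x/4$, and $V(\bar x/4)\le V_1$. Since $\bar x$ is favorable, $V(\bar x)\ge V_2$. By the intermediate value theorem, $V$ is not continuous on the segment.
\end{proof}

This completes the proof of Theorem \ref{thm-example}.

\section{Viscosity Solution: Uniqueness}\label{sect-unique}

We now prove comparison in three situations. The first two proofs begin in the same way, and we describe the common part first.

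Suppose that $u>v$ somewhere in $S\times\M$, and let $w$ be as in \eqref{eq-w}. For small $\eta>0$, the function $u-w$ attains a maximum $M>0$ over $K\times\M$, say at $(\hat x,\ell)$. We omit the argument $\ell$ from now on. Put $\theta=\eta/3$ and $p_0=f(\hat x)+\theta h$. By Lemma \ref{lem-mono} and the continuity of $f$, there is an arbitrarily small $\delta_0>0$ such that
\begin{gather}
w(y)-(p_0+\theta h)\cdot y\ \text{ is nondecreasing on }S\cap B_{2\delta_0}(\hat x),\label{eq-strict}\\
p_0+D|x-\hat x|^4-f(x)\in\inte K^*\ \text{ on }O:=K\cap\bar B_{\delta_0}(\hat x).\label{eq-slack}
\end{gather}
Given $C^2$ penalizations $P_\e\ge0$ with $P_\e(\hat x,\hat x)\to0$, let $(x_\e,y_\e)$ maximize
\[
\Phi_\e(x,y)=u(x)-w(y)-p_0\cdot(x-y)-|x-\hat x|^4-P_\e(x,y)
\]
over $O\times O$. The maximum is at least $M-o(1)$, so $P_\e(x_\e,y_\e)$ is bounded. If we know that $x_\e-y_\e\to0$, then semicontinuity gives
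\begin{equation}\label{eq-conv}
x_\e,y_\e\to\hat x,\qquad P_\e(x_\e,y_\e)\to0,\qquad\Delta_\ell\to M,\qquad\limsup\Delta_j\le M .
\end{equation}
In view of \eqref{eq-slack}, Lemma \ref{lem-double} then yields the contradiction $rM\le0$, provided that
\begin{itemize}
\item[(I)] \eqref{eq-exc} holds at all points of $K$ near $\hat x$;
\item[(II)] $D_xP_\e(x_\e,y_\e)\in K^*$ for small $\e$;
\item[(III)] $\limsup_{\e\to0}\G P_\e(x_\e,y_\e)\le0$.
\end{itemize}

For (I) we use a logarithmic barrier.

\begin{lem}\label{lem-barrier}
Suppose that near $\hat x$ we have $S=\{\nu_1>0,\dots,\nu_k>0\}$, where $\nu_i\in C^2$, and that $L\nu_i\ge-C\nu_i$ and $|\sigma'D\nu_i|\le C\nu_i$ in $S$ near $\hat x$. Then {\em (I)} holds.
\end{lem}

\begin{proof}
Near $\hat x$, the function $\Psi=-\sum_i\log\nu_i$ is bounded below, tends to $\infty$ at $\partial K$, and satisfies $L\Psi\le C$. Let $w-\phi$ have a local minimum at $y\in\partial K$ near $\hat x$; we may assume that it is strict. Since $w(y)$ is the lower limit of $w$ from $S$, the functions $w-\phi+\tau\Psi$ have local minima $y_\tau\in S$ with $y_\tau\to y$ and $w(y_\tau)\to w(y)$ as $\tau\downarrow0$. At these points $rw-L\phi-Qw\ge-C\tau$. Let $\tau\to0$, using the lower semicontinuity of $w$ in the other regimes.
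\end{proof}

We also record a consequence of (A3). Suppose that $\nu\in C^2$ is nonnegative on $K$ near $z\in K$ and vanishes at $z$. Applying (A3) to $\nu-c\nu^2$ for every $c\ge0$ gives
\begin{equation}\label{eq-tangent}
L\nu(z)\ge0,\qquad\sigma'D\nu(z)=0 .
\end{equation}

\begin{prop}\label{prop-poly}
Every polyhedral proper cone has the comparison property.
\end{prop}

\begin{proof}
Write $K=\{\nu_1\ge0,\dots,\nu_k\ge0\}$ with nonzero linear functionals $\nu_i$. The bound of \citet{Hoffman} states that for each matrix $F$ there is $C$ such that
\[
\dist\big(x,\{z:(Fz)_i\le c_i\text{ for all }i\}\big)\le C\max_i\big((Fx)_i-c_i\big)^+
\]
for all $x$ and all $c$ for which the set is nonempty.

{\em Step 1.} By this bound, each $y\in K$ is within $C\nu_i(y)$ of the face $K\cap\ker\nu_i$. Hence \eqref{eq-tangent} and (A1) give the hypotheses of Lemma \ref{lem-barrier}, and (I) holds.

{\em Step 2.} For $x,y\in K$, the system
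\[
\min\{\nu_i(x),\nu_i(y)\}\le\nu_i(z)\le\nu_i(y),\qquad i=1,\dots,k,
\]
is solved by $z=y$. By Hoffman's bound, it has a solution $z=z(x,y)$ with
\begin{equation}\label{eq-hoff}
0\le z\le y,\qquad\nu_i(x-z)^+=\nu_i(x-y)^+\ \text{ for all }i,\qquad|x-z|\le C\max_i\nu_i(x-y)^+ .
\end{equation}

It follows that the monotonicity in \eqref{eq-strict} extends to $O$. Indeed, let $x\le y$ in $O$, and choose $y_j\to y$ in $S$ with $w(y_j)\to w(y)$. The points $(1-1/j)z(x,y_j)+y_j/j$ belong to $S$, lie below $y_j$, and converge to $x$. Apply \eqref{eq-strict} and pass to the lower limit.

{\em Step 3.} Take the one-sided penalization
\[
P_\e(x,y)=\frac1\e\sum_i\big(\nu_i(x-y)^+\big)^3 ,
\]
which satisfies (II). Any limit point $(\bar x,\bar y)$ of the maximizers has $\bar x\le\bar y$. By Step 2,
\[
M\le u(\bar x)-w(\bar y)-p_0\cdot(\bar x-\bar y)\le M-\theta h\cdot(\bar y-\bar x).
\]
So $\bar x=\bar y$, and \eqref{eq-conv} holds.

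For small $\e$, the point $z_\e=z(x_\e,y_\e)$ lies in $O$. By \eqref{eq-hoff} and Step 2,
\[
\Phi_\e(x_\e,z_\e)\ge\Phi_\e(x_\e,y_\e)+\theta h\cdot(y_\e-z_\e).
\]
Hence $z_\e=y_\e$, and so $|x_\e-y_\e|\le C\max_i\nu_i(x_\e-y_\e)^+$. Now (A1) gives $\G P_\e\le CP_\e\to0$ at the maximizers, which is (III).
\end{proof}

\begin{prop}\label{prop-lorentz}
Let $K$ be the Lorentz cone. If, in addition to {\em (A1)--(A3)}, $b$ and $\sigma$ are locally $C^{1,1}$, then comparison holds.
\end{prop}

\begin{proof}
After a linear change of variables,
\[
K=\{(a,\xi,c)\in\rr\times\rr^{n-2}\times\rr:\ a,c\ge0,\ |\xi|^2\le ac\}.
\]
Every $y\in S$ satisfies $y\gg0$, so \eqref{eq-env} gives $w^*(0)=w(0)$. Theorem \ref{thm-weak} then shows that $\hat x\ne0$. Exchanging $a$ and $c$ if necessary, we may assume that $a>0$ on $O$.

{\em Step 1.} On $\{a>0\}$ use the smooth coordinates $z=(a,\omega)$ and $\nu$, where
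\[
\omega=\xi/a,\qquad\nu=c-|\xi|^2/a .
\]
In these coordinates $K$ is $\{\nu\ge0\}$. The functions $L\nu$ and $\sigma'D\nu$ are locally $C^{1,1}$. By \eqref{eq-tangent},
\[
L\nu=\beta_0(z)+\nu\beta_1,\qquad\sigma'D\nu=\nu\varsigma,
\]
where $\beta_1$ and $\varsigma$ are locally Lipschitz and $\beta_0\ge0$ is locally $C^{1,1}$. Lemma \ref{lem-barrier} gives (I). Since $\beta_0$ is nonnegative on an open set, Taylor's formula gives the classical inequality $|D\beta_0|^2\le C\beta_0$ on compact subsets. Thus $\sqrt{\beta_0}$ is locally Lipschitz.

A tilde marks quantities evaluated at $y$ rather than $x$. Put
\[
s=\sqrt{\nu+4\e^2},\qquad\tilde s=\sqrt{\tilde\nu+\e^2},\qquad
P_\e(x,y)=\frac{|z-\tilde z|^2+(s-\tilde s)^2}{2\e}.
\]
Then $P_\e(\hat x,\hat x)\le\e/2$. With $R^2=2\e P_\e+\e^2$, we have $|x-y|\le CR$ on $O\times O$. Hence \eqref{eq-conv} holds, and $R^2=o(\e)$ at the maximizers. All quantities below are evaluated there.

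{\em Step 2.} We verify (III). For smooth functions $\phi_1,\phi_2$,
\[
\G\big[\tfrac12(\phi_1(x)-\phi_2(y))^2\big]=(\phi_1(x)-\phi_2(y))(L\phi_1(x)-L\phi_2(y))+\tfrac12|\sigma'D\phi_1(x)-\sigma'D\phi_2(y)|^2 .
\]
So the coordinates $z$ contribute at most $CR^2/\e$ to $\G P_\e$. Both $\nu/s$ and $\nu^2/s^3$ equal $s+O(\e)$. Therefore
\[
Ls=\frac{\beta_0}{2s}+s\Big(\frac{\beta_1}2-\frac{|\varsigma|^2}8\Big)+O(\e),\qquad\sigma'Ds=\frac s2\varsigma+O(\e),
\]
and the same formulas hold for $\tilde s$. Only the terms containing $\beta_0$ are singular. For these, the arithmetic-geometric mean inequality gives
\[
(s-\tilde s)\Big(\frac{\beta_0}s-\frac{\tilde\beta_0}{\tilde s}\Big)
=\beta_0+\tilde\beta_0-\beta_0\frac{\tilde s}s-\tilde\beta_0\frac s{\tilde s}
\le\Big(\sqrt{\beta_0}-\sqrt{\tilde\beta_0}\Big)^2\le CR^2 .
\]
Hence $\G P_\e\le CR^2/\e\to0$.

{\em Step 3.} We verify (II). The vectors
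\[
k_x(\zeta)=(1,\ \omega+\zeta,\ |\omega+\zeta|^2),\qquad\zeta\in\rr^{n-2},
\]
generate $K$ as a closed convex cone. The derivative of $(a,\omega,\nu)$ at $x$ in the direction $k_x(\zeta)$ is $(1,\zeta/a,|\zeta|^2)$. Set
\[
\pi_a=\frac{a-\tilde a}\e,\qquad\pi_\omega=\frac{\omega-\tilde\omega}\e,\qquad
\pi_\nu=\frac{s-\tilde s}{2\e s},\qquad\tilde\pi_\nu=\frac{s-\tilde s}{2\e\tilde s},
\]
and note that $\e|\pi_\omega|^2\le2P_\e\to0$. Since $D_xP_\e\cdot k_x(\zeta)=\pi_a+\pi_\omega\cdot\zeta/a+\pi_\nu|\zeta|^2$, it suffices to prove that
\begin{equation}\label{eq-goal}
\pi_\nu>0,\qquad\frac{|\pi_\omega|^2}{4a^2\pi_\nu}\le\pi_a .
\end{equation}

Choose $\theta_0>0$ with $\theta h\cdot k\ge\theta_0|k|$ on $K$. If $y\in S$, compare $\Phi_\e(x,y)$ with $\Phi_\e(x,y-tk_y(\zeta))$, use \eqref{eq-strict}, and let $t\downarrow0$. For every $\zeta$, this gives
\begin{equation}\label{eq-ygrad}
\pi_a+\pi_\omega\cdot\zeta/\tilde a+\tilde\pi_\nu|\zeta|^2\ge\theta_0\max\{1,|\tilde\omega+\zeta|^2\}.
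\end{equation}
If $y\in\partial K$, then \eqref{eq-ygrad} still holds for $\zeta=0$. Indeed, in that case $k_y(0)=y/\tilde a$, and monotonicity along rays passes to the boundary because dilations preserve $S$.

{\em Case 1: $y\in S$.} By \eqref{eq-ygrad}, $\tilde\pi_\nu>0$ and $|\pi_\omega|^2/(4\tilde a^2\tilde\pi_\nu)\le\pi_a-\theta_0$. In particular, $a>\tilde a$ and $\pi_\nu>0$. Since $1/\pi_\nu=1/\tilde\pi_\nu+2\e$, we obtain for small $\e$
\[
\frac{|\pi_\omega|^2}{4a^2\pi_\nu}\le\pi_a-\theta_0+\frac{\e|\pi_\omega|^2}{2a^2}\le\pi_a .
\]

{\em Case 2: $y\in\partial K$.} Now $\tilde s=\e\le s/2$, so $\pi_\nu\ge1/(4\e)$. For small $\e$,
\[
\frac{|\pi_\omega|^2}{4a^2\pi_\nu}\le\frac{\e|\pi_\omega|^2}{a^2}\le\theta_0\le\pi_a .
\]
Thus \eqref{eq-goal} holds in both cases.
\end{proof}

Let $\mathcal K$ be the set of proper cones in $\rr^n$, metrized by the Hausdorff distance between the sets $K\cap\bar B_1(0)$. It is an open subset of the compact space of closed convex cones, and hence a Baire space. The polyhedral cones are dense in it.

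\begin{prop}\label{prop-generic}
The cones with the comparison property contain a dense $G_\delta$ subset of $\mathcal K$.
\end{prop}

\begin{proof}
{\em Step 1.} We first show that if comparison fails on $K$, then it fails with a Lipschitz yield. Given $\eta>0$, put
\[
\tilde f=f_1+\tfrac\eta2\min\{1+|h\cdot x|,R\}\,h ,
\]
where $f_1$ is a mollification of $f$. Choose $R$ large in terms of $\|f\|_\infty/\eta$, and then choose $f_1$ uniformly close to $f$ on $K\cap\{h\cdot x\le R\}$. The function $\tilde f$ is bounded and Lipschitz, and on $K$ it satisfies
\[
\tilde f-f\in K^*,\qquad f+\eta(1+h\cdot x)h-\tilde f\in K^* .
\]
So $u$ is a subsolution for $\tilde f$. By (A2), $\tilde v=v+\eta\big(C+h\cdot x+\frac12(h\cdot x)^2\big)$ is a supersolution for $\tilde f$, with $C$ depending only on $r$ and $\kappa_0$. For small $\eta$, we still have $u>\tilde v$ somewhere in $S\times\M$.

{\em Step 2.} For $N\in\mathbb N$, let $\mathcal B_N$ be the set of $K\in\mathcal K$ for which there are data satisfying (A1)--(A3), a subsolution $u$, a supersolution $v$ and a point $(x_0,\al)$ such that:
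\begin{itemize}
\item the numbers $m$, $d$, $r$, $1/r$, $|q_{ij}|$, $\kappa_0$, $|h|$, $|b(0,\cdot)|$, $|\sigma(0,\cdot)|$, $\|f\|_\infty$ and the Lipschitz constants of $b,\sigma,f$ are at most $N$;
\item $h\cdot k\ge|k|/N$ on $K$, and $|u|,|v|\le N(1+|x|)^N$;
\item $|x_0|\le N$, $B_{1/N}(x_0)\subset K$, and $u(x_0,\al)\ge v(x_0,\al)+1/N$.
\end{itemize}
By Step 1, every cone without the comparison property lies in some $\mathcal B_N$. It suffices to show that the closure of $\mathcal B_N$ contains no polyhedral cone, for then $\mathcal B_N$ is nowhere dense.

Suppose that $K_j\in\mathcal B_N$ converge to a polyhedral $K\in\mathcal K$. Along a subsequence, $m,d,\al$ are constant, the data converge locally uniformly, and the marked points converge to some $x_0\in S$. The limit data satisfy (A1) and (A2). They satisfy (A3) as well, since a strict local minimum relative to $K$ is a limit of local minima relative to $K_j$. Define the half-relaxed limits
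\[
\bar u(x,\cdot)=\limsup_{j\to\infty,\ K_j\ni y\to x}u_j(y,\cdot)\quad(x\in K),\qquad
\underline v(x,\cdot)=\liminf_{j\to\infty,\ y\to x}v_j(y,\cdot)\quad(x\in S).
\]
The second is well defined because each compact subset of $S$ lies in $\inte K_j$ for large $j$.

We now use the usual stability argument \citep[Section 6]{CIL}. Along a subsequence, a strict local maximum of $\bar u-\phi$ relative to $K$ is a limit of local maxima of $u_j-\phi$ relative to $K_j$, with convergence of the values. The functions $g$ associated with $K_j$ converge locally uniformly, and the off-diagonal entries of the generators are nonnegative. So the inequalities pass to the limit, and $\bar u$ is a subsolution. Likewise $\underline v$ is a supersolution. But $\bar u(x_0,\al)\ge\underline v(x_0,\al)+1/N$, which contradicts Proposition \ref{prop-poly}.
\end{proof}

Combining these propositions with Theorem \ref{thm-example}, we obtain the main result.

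\begin{thm}\label{thm-main}
Consider data satisfying {\em (A1)--(A3)} on a proper cone $K\subset\rr^n$.
\begin{itemize}
\item[{\em (a)}] A semialgebraic cone has the comparison property if and only if it is polyhedral.
\item[{\em (b)}] A Baire-generic cone has the comparison property. On every cone with this property, the second fundamental form of $\partial K$ vanishes wherever it exists.
\item[{\em (c)}] On the Lorentz cone with $n\ge3$, comparison holds whenever $b$ and $\sigma$ are locally $C^{1,1}$. It fails for some data with $\sigma=0$, $f$ constant, and $b$ of class $C^{1,\vartheta}$ for every $\vartheta<1$.
\item[{\em (d)}] For every $k\ge1$ and $n\ge3$, there is a semialgebraic cone on which comparison fails for some data with $\sigma=0$, $f$ constant, and $b\in C^k$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Polyhedral cones are covered by Proposition \ref{prop-poly}. Conversely, let $K$ be semialgebraic and have the comparison property. By semialgebraic stratification, finitely many connected $C^2$ hypersurfaces, each open in $\partial K$, have dense union in $\partial K$. By Theorem \ref{thm-example} and Example \ref{exm-order}, their second fundamental forms vanish. So each of them lies in a supporting hyperplane. Thus $\partial K$ is covered by finitely many supporting hyperplanes, and $K$ is polyhedral.

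Parts (b) and (c) follow from Propositions \ref{prop-generic} and \ref{prop-lorentz}, together with Theorem \ref{thm-example} for $\mu=2$. For (d), apply Theorem \ref{thm-example} to the $\ell^\mu$-cone with an even integer $\mu>k$.
\end{proof}

\begin{rem}
A generic convex body is strictly convex with $C^1$ boundary \citep{Klee}. Hence some cones with the comparison property have a strictly convex $C^1$ base, and the word ``semialgebraic'' cannot be dropped from (a). The two statements in (b) are consistent because the curvature of a generic convex surface vanishes almost everywhere \citep{Zam}.
\end{rem}

\section{Conclusions and Remarks}\label{sect-remarks}

For singular control that removes elements of the state cone, the comparison principle depends on the geometry of that cone. Under (A1)--(A3), the result of \citet{SZ} extends to all polyhedral cones and to no other semialgebraic cone. On the Lorentz cone it is restored by one more derivative of the coefficients, and by no smaller gain in the H\"older scale. Uniqueness up to a null set holds on every proper cone.

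Our positive results concern the system \eqref{qvi}. We verified that the value function solves it only for the data \eqref{eq-data}, which is what the counterexample requires; we did not develop the stochastic dynamic programming principle on general cones. Three questions remain open. Are $C^{1,1}$ coefficients sufficient on the cone of positive semidefinite matrices of order three or more? Is $\mu$ the exact smoothness threshold on the $\ell^\mu$-cone when $\mu>2$? Is there a geometric description of all cones with the comparison property?

\end{document}
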